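# A Converse Noether Theorem for MDP Homomorphisms of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous symmetry of an environment gives a homomorphism onto a Markov decision process (MDP) of lower dimension. We determine what other reductions exist when the environment is a torque-controlled mechanical system. The system is assumed to be analytic, to have a compact configuration space, and to satisfy a standard accessibility condition that holds for every fully actuated robot. For every analytic state reward combined with a quadratic control cost, and for all control periods outside a discrete set, we find the minimal homomorphic image near almost every state. In suitable coordinates it is a linear projection. It discards a subsystem that interacts with the rest only through Noether momenta, together with some linear combinations of those momenta and their cyclic coordinates. It follows that some nonconstant reward admits a reduction in dimension if and only if the system has a continuous symmetry or decouples. When it does neither, every homomorphism retains the full physical state locally, whatever the nonconstant reward. This last conclusion also holds with viscous joint friction.

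## 1 Introduction

MDP homomorphisms (Ravindran and Barto, 2001) merge states and actions without changing rewards or abstract dynamics. Panangaden et al. (2024) extended them to continuous spaces, proved that they preserve values and policy gradients, and proposed an algorithm that learns one along with the policy. They motivate this by the continuous symmetries of physical systems and by Noether's theorem. They also ask experimentally whether the minimal image of a simulated mechanical system can be recovered.

This leaves open what the minimal image is. Symmetries supply some reductions, but a learned homomorphism is free to find others. In a general MDP there are many others: any process that is driven by the rewarded variables, and does not act back on them, can be discarded. No symmetry need be involved.

We show that mechanical systems are much more rigid. Our contributions are:

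1. Showing that, with box-constrained actions and a quadratic control cost, the minimal image is locally the quotient by the unobservable directions of the reward (Theorem 5). The homomorphisms need no regularity.
2. Classifying these quotients for all analytic rewards at once, by a local normal form (Theorem 11).
3. Proving a converse to the principle that symmetry gives abstraction: a reduction in dimension requires a continuous symmetry or a decoupling (Theorem 12), even with joint friction (Theorem 13).

Neither the reward nor the physical parameters are assumed generic. For example, a two-link arm swinging under gravity needs four latent dimensions for every nonconstant analytic reward. The same frictionless arm in a horizontal plane has exactly three nontrivial local minimal images: the full state, its quotient by rotation, and the angular momentum.

The results are local. They determine the dimension of the minimal image and the directions it discards. They do not classify discrete identifications, such as the reflection of a pendulum.

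Sections 2 and 3 cover earlier work and definitions. Section 4 relates minimal images to observability, and Section 5 studies the inertia of the system. Section 6 proves the main theorems, and Section 7 gives examples.

## 2 Related Work

**Symmetries and MDP Homomorphisms.** Ravindran and Barto (2001) construct homomorphisms from symmetries of finite MDPs. Welde et al. (2024) do so for free and proper Lie group actions, in the framework of Panangaden et al. (2024). Mazouz et al. (2026) quantify the resulting gain in sample complexity. These works start from a symmetry, whereas we start from an arbitrary homomorphism.

**Quotients of Control Systems.** Grizzle and Marcus (1985) derive cascade decompositions from symmetries, and Welde et al. (2026) relate decompositions to weaker notions of symmetry. Tabuada and Pappas (2003) construct abstractions of Hamiltonian systems. The closest work is that of Xia and Geng (2019). Under the accessibility condition used here, they study which invariant distributions of an affine connection system give quotients that are again mechanical. We make no assumption on the quotient, which may have odd dimension. Instead we use the Hamiltonian structure and compactness to obtain isometries and Riemannian splittings.

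**Observability.** The observation space is classical (Hermann and Krener, 1977), as is the persistence of local observability under sampling (Sontag, 1984). Takens (1981) and Aeyels (1981) show that a generic output determines the state. For Hamiltonian systems with outputs conjugate to the inputs, van der Schaft (1982) proves a duality between controllability and observability. Our results concern every output.

**Brackets of Mechanical Systems.** The brackets we use go back to Crouch (1981) and Lewis and Murray (1997). Kazandjian et al. (2025) use such brackets to approximate Hamiltonian diffeomorphisms in particular systems on flat spaces.

## 3 Background

All manifolds, metrics, forms and state rewards are real analytic. A subset of a connected manifold is *large* if its complement lies in a proper analytic subset and it is open. Large sets are dense and have full measure. The classical results we cite are stated in Appendix A.

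### 3.1 Mechanical Systems and Their MDPs

**Definition 1 (Mechanical System).** A *mechanical system* consists of a compact connected $n$-manifold $Q$ without boundary, a Riemannian metric $\langle\cdot,\cdot\rangle$ (the inertia), a potential $V$, and closed 1-forms $\alpha_1,\dots,\alpha_m$ (the actuators). Locally $\alpha_i=d\theta_i$, where $\theta_i$ is the coordinate of the $i$-th joint. The state space is $\mathcal S=T^*Q$. Under a constant control $u$, the state follows the Hamiltonian vector field $X_u$ of
$$H_u=\tfrac12|p|^2+V(q)-\sum_i u_i\theta_i(q).$$

The flow $\Phi^u_t$ of $X_u$ is complete, since $|p|$ grows at most linearly.

For a 1-form $\alpha$, let $\alpha^\sharp$ be the dual vector field and $\tilde\alpha$ its cotangent lift. Let $X_\alpha$ be the field with flow $(q,p)\mapsto(q,p+t\alpha(q))$. Then $X_u=X_0+\sum_i u_iX_{\alpha_i}$, and for closed $\alpha,\beta$,
$$[X_\alpha,X_0]=\tilde\alpha,\qquad [\tilde\alpha,X_\beta]=X_{d\langle\alpha,\beta\rangle}.\tag{1}$$

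Let $W$ be the smallest real vector space of 1-forms that contains the $\alpha_i$ and is closed under $(\alpha,\beta)\mapsto d\langle\alpha,\beta\rangle$.

**Assumption A.** The forms in $W$ span $T_q^*Q$ at some point $q$.

This is *geodesic accessibility* (Ricardo and Respondek, 2010). It holds for all fully actuated systems. It also holds for some underactuated ones, including a two-link arm driven at the shoulder and a cart-pole on a circular track.

Fix a control period $\delta>0$, a discount $\gamma\in(0,1)$, a weight $\lambda>0$ and a bounded analytic function $r$ on $\mathcal S$. The MDP $\mathcal M_\delta$ has actions $u\in[-1,1]^m$, deterministic transitions $s\mapsto\Phi^u_\delta s$, and reward
$$R(s,u)=r(s)-\lambda|u|^2.$$
We refer to $r$ itself as the reward.

### 3.2 MDP Homomorphisms and the Lax Bisimulation Metric

**Definition 2 (MDP Homomorphism).** A *homomorphism* of $\mathcal M_\delta$ consists of surjections $f:\mathcal S\to\overline{\mathcal S}$ and $g_s:[-1,1]^m\to\overline{\mathcal A}$, $s\in\mathcal S$, such that the pair $(f(s),g_s(u))$ determines both $R(s,u)$ and $f(\Phi^u_\delta s)$.

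This is the definition of Panangaden et al. (2024), specialized to deterministic transitions and without regularity requirements.

The *lax bisimulation metric* (Taylor et al., 2008) is the unique bounded pseudometric satisfying
$$d_{\rm lax}(s,s')=\max\Big\{\sup_u\inf_v\Delta(u,v),\ \sup_v\inf_u\Delta(u,v)\Big\},$$
$$\Delta(u,v)=|R(s,u)-R(s',v)|+\gamma\, d_{\rm lax}(\Phi^u_\delta s,\Phi^v_\delta s').$$
It is the uniform limit of continuous iterates of a contraction. Hence it is continuous, and the infima are attained.

For any homomorphism, the supremum of $d_{\rm lax}$ over pairs with $f(s)=f(s')$ is at most $\gamma$ times itself. So homomorphisms merge only states at distance zero. The state space of the *minimal image* is $\mathcal S/\{d_{\rm lax}=0\}$.

### 3.3 Symmetries and Decouplings

**Definition 3.** A *continuous symmetry* is a Killing field $\xi$ on $Q$ such that $\xi V=0$ and each $\alpha_i(\xi)$ is constant. We write $\mathfrak s$ for the space of continuous symmetries. A *decoupling* is a splitting $TQ=E\oplus E^\perp$ into nonzero parallel subbundles in which $\nabla dV$ and all $\nabla\alpha_i$ are block diagonal.

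A symmetry preserves the inertia, the potential and the actuators. Its *Noether momentum* $\mu_\xi=p(\xi)$ obeys
$$\dot\mu_\xi=\sum_i u_i\,\alpha_i(\xi).\tag{2}$$
A decoupled system is locally a product of two independent mechanical systems driven by the same controls.

## 4 Minimal Images and Observability

We use the following standard consequence of analyticity throughout.

**Lemma 4 (Transport).** *Let $Y$ be a complete analytic vector field with flow $\varphi_t$. Let $\mathcal F$ be a space of analytic functions with $Y\mathcal F\subseteq\mathcal F$. Let $\Theta$ be a linear combination of values and derivatives at finitely many points. If $\Theta(a)=0$ for all $a\in\mathcal F$, then $\Theta(a\circ\varphi_t)=0$ for all $a\in\mathcal F$ and all $t$.*

*Proof.* The function $t\mapsto\Theta(a\circ\varphi_t)$ is analytic, and its derivatives at zero are $\Theta(Y^ja)=0$. ∎

In particular, $\varphi_t$ preserves $\ker d\mathcal F$. It also identifies the spaces of jets of $\mathcal F$ at a point and at its image.

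The *observation space* $\mathcal O$ is the smallest vector space that contains $r$ and is closed under all $X_u$. Let $k=k(r)$ be the maximal rank of $d\mathcal O$, attained on a large set $\mathcal S_r$. On this set put $D=\ker d\mathcal O$. Near each point of $\mathcal S_r$ there is a submersion $\Pi$ into $\mathbb R^k$ with kernel $D$, and every element of $\mathcal O$ is a function of $\Pi$. Note that $k=0$ exactly when $r$ is constant.

**Theorem 5 (Local Form of the Minimal Image).** *For every $\delta$ outside a discrete set, each state in a large set has a neighborhood on which*
$$\Pi(s)=\Pi(s')\ \Rightarrow\ d_{\rm lax}(s,s')=0,\qquad d_{\rm lax}(s,s')\ge c\,|\Pi(s)-\Pi(s')|$$
*for some $c>0$. On that neighborhood, $\Pi$ is therefore the map to the minimal image.*

*Proof.* For a word $w=(u_1,\dots,u_j)$ of vertices of the action box, put $\rho_w=r\circ\Phi^{u_j}_\delta\circ\dots\circ\Phi^{u_1}_\delta$.

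If all functions in $\mathcal O$ agree at $s$ and $s'$, then by Lemma 4 they agree at $\Phi^u_\delta s$ and $\Phi^u_\delta s'$ for every $u$. This gives the first assertion. It also shows that each $\rho_w$ is locally a function of $\Pi$.

The vertices affinely span $\mathbb R^m$, so the functions $X_{u_1}\cdots X_{u_j}r$ with vertex controls span $\mathcal O$. Write $T_u\psi=\psi\circ\Phi^u_\delta$. The function
$$\delta^{-j}(T_{u_1}-1)\cdots(T_{u_j}-1)r$$
is a linear combination of the $\rho_w$. It extends analytically to $\delta=0$, where it equals $X_{u_1}\cdots X_{u_j}r$.

Choose $k$ such functions whose differentials at some point are independent when $\delta=0$. A suitable minor is then a nonzero analytic function of $\delta\in\mathbb R$. Outside its zero set, some $k$ of the $\rho_w$ have independent differentials on a large set. It remains to show, for each word $w$, that
$$|\rho_w(s)-\rho_w(s')|\le C\,d_{\rm lax}(s,s')\tag{3}$$
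near each point of a large set.

Play $w$ from $s_0=s$. From $s'_0=s'$, choose actions $v_t$ such that the resulting states satisfy
$$|R(s_{t-1},u_t)-R(s'_{t-1},v_t)|+\gamma\, d_{\rm lax}(s_t,s'_t)\le d_{\rm lax}(s_{t-1},s'_{t-1}).$$
Since $r=\max_uR(\cdot,u)$, the function $r$ is 1-Lipschitz for $d_{\rm lax}$. As $|u_t|^2=m$, we get
$$\lambda(m-|v_t|^2)\le2\gamma^{1-t}d_{\rm lax}(s,s').$$
The distance from $v_t$ to the nearest vertex is at most $m-|v_t|^2$. Rounding each $v_t$ therefore gives a vertex word $w'$ of the same length with
$$|\rho_w(s)-\rho_{w'}(s')|\le C\,d_{\rm lax}(s,s'),$$
where $C$ is uniform on compact sets.

There are finitely many words of this length. On a large set, any two of the corresponding functions that are not identical take different values. Near a point of this set, $|\rho_w(s)-\rho_w(s')|\le|\rho_w(s)-\rho_{w'}(s')|$ for every $w'$. This proves (3). ∎

The number $k$ also limits approximate abstractions.

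**Corollary 6.** *Let $k\ge1$ and let $\delta$ be as in Theorem 5. There are $\varepsilon_0,c'>0$ with the following properties.*

1. *Every continuous encoder $\mathcal S\to\mathbb R^{k-1}$ merges two states at lax distance at least $\varepsilon_0$.*
2. *Every partition of $\mathcal S$ into cells of lax diameter at most $\varepsilon$ has at least $c'\varepsilon^{-k}$ cells.*

*Proof.* Take a small $k$-ball transverse to $D$ on which Theorem 5 applies. Apply the Borsuk–Ulam theorem to its boundary for the first claim, and a packing bound to the ball for the second. ∎

Only analyticity, completeness and the affine dependence of $X_u$ on $u$ were used in this section. Ordinary bisimilarity, which does not relabel actions, is independent of $\lambda$ and lies between the two relations compared in Theorem 5. So our results describe it as well, even when $\lambda=0$.

## 5 Functions Generated by the Inertia

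From now on Assumption A is in force. Let $\Omega\subseteq Q$ be the large set where $W$ spans the cotangent space. Let $\mathcal F$ be the span of the constants and the functions $\langle\alpha,\beta\rangle$ with $\alpha,\beta\in W$. Then $d\mathcal F\subseteq W$ and $\alpha^\sharp\mathcal F\subseteq\mathcal F$ for $\alpha\in W$.

A *$W$-flow* is a composition of flows of fields $\alpha^\sharp$ with $\alpha\in W$. From $q\in\Omega$, short $W$-flows reach every nearby point and can be chosen to depend analytically on that point. By Lemma 4, $K=\ker d\mathcal F$ is therefore a subbundle near $q$.

Choose $x=(x^1,\dots,x^\ell)$ in $\mathcal F$ whose differentials form a basis of $d\mathcal F$ at $q$. On a small coordinate cube, every element of $\mathcal F$ is a function of $x$ alone, and every $\alpha^\sharp$ projects to a vector field in $x$. We use $dx$ to identify $T_qQ/K_q$ and $K_q^\perp$ with $\mathbb R^\ell$.

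### 5.1 Symmetries of the Inertia

Let $\mathfrak k$ be the space of Killing fields $\xi$ with all $\alpha_i(\xi)$ constant. Thus $\mathfrak s=\{\xi\in\mathfrak k:\xi V=0\}$.

**Lemma 7.** *The fields in $\mathfrak k$ commute and preserve every element of $W$ and $\mathcal F$. The nonzero ones vanish nowhere. For $q\in\Omega$, evaluation at $q$ is an isomorphism $\mathfrak k\to K_q$.*

*Proof.* A field $\xi\in\mathfrak k$ preserves the metric and the $\alpha_i$, and hence all of $W$ and $\mathcal F$. So $\alpha(\xi)$ is constant for each $\alpha\in W$. These constants determine $\xi$, so if $\xi$ vanishes at one point it vanishes everywhere. Since $\alpha$ is closed, $\alpha([\xi,\eta])=0$ for $\xi,\eta\in\mathfrak k$, and so $[\xi,\eta]=0$.

For surjectivity, complete $x$ to a chart $(x,y)$ using primitives $y^j$ of forms in $W$. The entries of the inverse metric lie in $\mathcal F$ and depend only on $x$. Hence each $\partial_{y^j}$ is a local Killing field. For $\alpha\in W$, the functions $\langle\alpha,dx^i\rangle$ and $\langle\alpha,dy^i\rangle$ also depend only on $x$. Thus $\partial_{y^j}$ preserves the closed form $\alpha$, and $\alpha(\partial_{y^j})$ is constant.

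Extend $\partial_{y^j}$ to a Killing field on the universal cover. Its pairings with $W$ remain constant by analyticity, and they determine it. It is therefore invariant under deck transformations and descends to $Q$. ∎

### 5.2 Hessians at Critical Points

For $q\in\Omega$, let $\mathcal J_q$ be the space of Hessians at $q$ of those $a\in\mathcal F$ with $da(q)=0$. We regard them as symmetric operators on $T_qQ$. They vanish on $K_q$. Both of the next two lemmas use the compactness of $Q$.

**Lemma 8.** *The orthogonal projection $P$ onto $K_q^\perp$ belongs to $\mathcal J_q$.*

*Proof.* Subtracting a linear function of $x$ makes any $a\in\mathcal F$ critical at $q$. So the common kernel of $\mathcal J_q$, modulo $K_q$, is
$$N_q=\bigcap_{a\in\mathcal F}\ker\partial^2a\,(x(q))\subseteq\mathbb R^\ell,$$
where $\partial$ denotes differentiation in $x$. By Lemma 4, $W$-flows preserve $N$, so it has locally constant rank. We claim that $N=0$.

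First, the leaves of $N$ are affine, by the nullity argument of Hartman and Nirenberg (1959). Let $v,w$ be sections of $N$ and let $e$ be a constant vector. Differentiating $\partial^2a(v,w)=0$ along $e$ gives $\partial^3a(v,w,e)=0$. Differentiating $\partial^2a(v,e)=0$ along $w$ then gives $\partial_wv\in N$. So $N$ is integrable, its leaves are open pieces of affine subspaces, and each $\partial a$ is constant along them.

Now define
$$C_q=\{v\in N_q:\ \text{some } q'\in Q\text{ satisfies } a(q')=a(q)+\partial a(x(q))\,v\ \text{ for all }a\in\mathcal F\}.$$
This set contains a neighborhood of $0$ in $N_q$. It is compact, because $Q$ is compact and $v=x(q')-x(q)$.

Take $q_1$ near $q$ with $x(q_1)=x(q)+v$, where $v\in N_q$ is small. Then $N_{q_1}=N_q$ and $C_{q_1}=C_q-v$. On the other hand, the condition defining $C_q$ is a relation of the kind in Lemma 4. A $W$-flow from $q$ to $q_1$ therefore induces a *linear* automorphism of $N_q$ taking $C_q$ onto $C_q-v$.

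Suppose $N_q\ne0$. Let $b$ be the mean of the uniform distribution on $C_q$, and let $\|\cdot\|$ be the norm given by its inverse covariance. The automorphism preserves the covariance and takes $b$ to $b-v$. Hence $\|b-v\|=\|b\|$ for all small $v\in N_q$, which is impossible. This proves the claim.

If $a$ is critical at $q$ with Hessian $A$, then $\frac12|da|^2\in\mathcal F$ is critical with Hessian $A^2$. By polarization, $\mathcal J_q$ is closed under $(A,A')\mapsto AA'+A'A$, and so it contains all positive powers of its elements. The sum of the squares of a basis of $\mathcal J_q$ is positive definite on $K_q^\perp$. A polynomial in this operator, without constant term, equals $P$. ∎

**Lemma 9.** *Only finitely many subspaces of $K_q^\perp$ are invariant under $\mathcal J_q$.*

*Proof.* Take $a\in\mathcal F$ critical at $q$ with Hessian $P$, and let $\varphi_t$ be its gradient flow. The projection of $\nabla a$ to $x$-space vanishes at $x(q)$ and has the identity as its linear part. By Poincaré's theorem, there are coordinates $\zeta=x-x(q)+O(|x-x(q)|^2)$ in which it is the Euler field $\sum_i\zeta^i\partial_{\zeta^i}$.

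Expand $b\in\mathcal F$ into homogeneous polynomials, $b=\sum_jb_j(\zeta)$. The space of $j$-jets of $\mathcal F$ is invariant under the Euler field, so it contains the homogeneous parts of its elements. Thus some function in $\mathcal F$ equals $b_j+O(|\zeta|^{j+1})$.

For $j\ge3$, apply $j-2$ fields $\alpha^\sharp$ to this function. Their values at $q$ are arbitrary. It follows that the symmetric multilinear form $B_j$ of $b_j$ satisfies
$$B_j(v_1,\dots,v_{j-2},\cdot,\cdot)\in\mathcal J_q\quad\text{for all }v_1,\dots,v_{j-2}.$$

Suppose that a nonzero skew operator $J$ on $K_q^\perp$ commutes with $\mathcal J_q$. Moving $J$ from one argument of $B_j$ to another then changes the sign. Moving it around a cycle of three arguments shows that $B_j(Jv,\cdot,\dots,\cdot)=0$. Hence $b_j$ vanishes on the image of $J$ for all $j\ge3$.

Choose $q'$ such that $v=\zeta(q')$ is a small nonzero vector in that image. For small $t$,
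$$b(\varphi_tq')=b_0+e^tb_1(v)+e^{2t}b_2(v).$$
By analyticity this holds for all real $t$. The left side is bounded, so $b_1(v)=0$ for every $b\in\mathcal F$. Taking $b=x^i$ gives $v=0$, a contradiction.

The commutant of $\mathcal J_q$ on $K_q^\perp$ is closed under transposition, so it consists of symmetric operators. An algebra of symmetric operators is commutative and contains finitely many projections. The orthogonal projection onto any invariant subspace is one of them. ∎

## 6 The Converse Noether Theorem

By (1), the Lie algebra generated by the $X_u$ contains $X_\alpha$ and $\tilde\alpha$ for every $\alpha\in W$. These fields preserve $\mathcal O$, so their flows preserve $\mathcal S_r$ and $D$.

The flows of the $X_\alpha$ act transitively on each cotangent space over $\Omega$. Consequently the set $\Omega_r=\{q\in\Omega:(q,0)\in\mathcal S_r\}$ is nonempty, and hence large. Over this set, $D$ is determined by its values at states at rest.

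### 6.1 States at Rest

We identify the tangent space at $(q,0)$ with $T_qQ\times T_qQ$, the variations of position and velocity. The map $(\xi(q),w)\mapsto(\xi,\langle w,\cdot\rangle)$ identifies $K_q\times K_q$ with $\mathfrak k\times\mathfrak k^*$. In the same way it identifies $\mathfrak s(q)\times\mathfrak s(q)$ with $\mathfrak s\times\mathfrak s^*$.

**Proposition 10.** *Near each point of $\Omega_r$ there are an $\mathfrak s$-invariant subbundle $E\subseteq TQ$ orthogonal to $\mathfrak s$, and a fixed subspace $L\subseteq\mathfrak s\times\mathfrak s^*$, such that*
$$D_{(q,0)}=(E_q\times E_q)\oplus L.$$

*Proof.* **Step 1: directions orthogonal to $K$.** Suppose a field $Z$ preserves $\mathcal O$ and vanishes at $(q,0)$. Then $d(Z\psi)$ at that point is $d\psi$ composed with the linearization of $Z$. So the linearization preserves $D_{(q,0)}$.

We apply this to $X_{da}$ and $\widetilde{da}$, where $a\in\mathcal F$ is critical at $q$ with Hessian $A$. We also apply it to $X_0+X_\beta$, where $\beta\in W$ and $\beta(q)=dV(q)$. With $M=\nabla(dV-\beta)(q)$, the linearizations are
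$$(v,w)\mapsto(0,Av),\qquad (v,w)\mapsto(Av,-Aw),\qquad (v,w)\mapsto(w,-Mv).\tag{4}$$

By Lemma 8 we may take $A=P$. The eigenspaces of the second operator then give
$$D_{(q,0)}=(E_+\times0)\oplus(0\times E_-)\oplus\Lambda,\qquad E_\pm\subseteq K_q^\perp,\quad\Lambda\subseteq K_q\times K_q.$$
The first operator gives $E_+\subseteq E_-$, and the third gives $E_-\subseteq E_+$. Call this common space $E_0$. It is $\mathcal J_q$-invariant. It varies smoothly with $q$, since $W$-flows preserve $E_0\oplus K$, which is the sum of $K$ and the base projection of $D$.

**Step 2: directions in $K$.** The flow of $\tilde\alpha$ preserves $D$, the zero section and all momenta $\mu_\eta$ with $\eta\in\mathfrak k$. The flow of $\alpha^\sharp$ commutes with $\mathfrak k$. Hence $\Lambda$, as a subspace of $\mathfrak k\times\mathfrak k^*$, is locally independent of $q$. Fix this subspace.

For every $q\in Q$, let $G_q:\mathfrak k^*\to\mathfrak k$ be the inverse of the Gram form of $\mathfrak k$ at $q$. It exists by Lemma 7. Define $\Sigma_q:\mathfrak k\to\mathfrak k^*$ by $(\Sigma_q\xi)(\eta)=(\xi\eta V)(q)$.

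Since $\beta(\eta)$ is constant, $\langle M\xi,\eta\rangle=(\xi\eta V)(q)$. Taking the $K\times K$ component of the third operator in (4) gives
$$(\xi,\nu)\in\Lambda\ \Rightarrow\ (G_q\nu,-\Sigma_q\xi)\in\Lambda.$$
This holds for $q$ in an open set, and so by analyticity for all $q\in Q$.

Let $(\kappa,\eta)\in\mathfrak k^*\times\mathfrak k$ annihilate $\Lambda$. Then
$$\kappa(G_q\nu)=(\xi\eta V)(q).$$
Along an orbit of $\xi$, the left side is constant and the right side is the derivative of the bounded function $\eta V$. Both sides must vanish. Therefore
$$(\xi,\nu)\in\Lambda\ \Rightarrow\ (G_q\nu,0)\in\Lambda\ \text{ and }\ (0,\Sigma_q\xi)\in\Lambda\qquad\text{for all }q\in Q.\tag{5}$$

**Step 3: what remains consists of symmetries.** Let $\mathfrak b\subseteq\mathfrak k^*$ be the span of all $\Sigma_{q'}\xi$, with $q'\in Q$ and $\xi$ in the first projection of $\Lambda$. Put $E_1=(G_q\mathfrak b)(q)$. By (5), $E_1\times E_1\subseteq\Lambda$. Since $\mathfrak b$ annihilates $\mathfrak s$, the space $E_1$ is orthogonal to $\mathfrak s(q)$.

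Let $(\xi(q),w)\in\Lambda$ be orthogonal to $E_1\times E_1$. Then $\mathfrak b$ annihilates $\xi$, so $\xi\xi V=0$ on $Q$. Thus $V$ is affine and bounded along each orbit of $\xi$, and $\xi\in\mathfrak s$. By (5), $(w,0)\in\Lambda$ too, and the same argument gives $w\in\mathfrak s(q)$.

The stated decomposition follows with
$$E=E_0\oplus E_1,\qquad L=\{(\xi,\nu|_{\mathfrak s}):(\xi,\nu)\in\Lambda,\ \xi\in\mathfrak s\}.$$

Finally, the flow of a symmetry is an isometry fixing every element of $\mathfrak k$ and $\mathcal F$. It therefore preserves $E_1$. It pulls $E_0$ back to a continuous family of $\mathcal J_q$-invariant subspaces, which is constant by Lemma 9. So $E$ is $\mathfrak s$-invariant. ∎

### 6.2 Classification of Minimal Images

**Theorem 11 (Normal Form).** *Let a mechanical system satisfy Assumption A, and let $r$ be any reward. Every point of the large set $\Omega_r$ has a chart $(z,z',y)$, with conjugate momenta $(p_z,p_{z'},\mu)$, over which the following hold. Any of the three groups of coordinates may be empty.*

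1. *The fields $\partial_{y^j}$ form a basis of $\mathfrak s$, so $\mu$ is the vector of Noether momenta.*
2. *For a constant matrix $C$,*
$$H_u=H^1_u(z,p_z,\mu)+H^2_u(z',p_{z'},\mu)-y\cdot Cu.$$
3. *For a linear subspace $L$ of $(y,\mu)$-space, one can take*
$$\Pi=\big(z',\ p_{z'},\ (y,\mu)\bmod L\big).$$

*Proof.* Take $E$ and $L$ from Proposition 10, and put $E'=(E\oplus\mathfrak s)^\perp$. Write $\omega$ for symplectic complements. At rest, $D^\omega=(E'\times E')\oplus L^\omega$.

Let $\mathfrak s_1=\{\xi:(\xi,0)\in L\}$ and $\mathfrak s_2=\{\xi:(\xi,0)\in L^\omega\}$. The flow of $\tilde\alpha$ preserves $D$, $D^\omega$ and the zero section. So for $Y=\alpha^\sharp$ with $\alpha\in W$, and sections $e$ of $E$ and $e'$ of $E'$,
$$[Y,e]\in E\oplus\mathfrak s_1,\qquad[Y,e']\in E'\oplus\mathfrak s_2.\tag{6}$$

**The metric splits.** The operator $\nabla Y$ is symmetric because $\alpha$ is closed. Hence (6) gives
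$$2\langle\nabla_eY,e'\rangle=-\langle[Y,e],e'\rangle-\langle e,[Y,e']\rangle=0.\tag{7}$$
Thus $\nabla_Ye=\nabla_eY+[Y,e]$ is orthogonal to $E'$. The fields $Y$ span the tangent space, so
$$\langle\nabla_Xe,e'\rangle=0=\langle e,\nabla_Xe'\rangle\quad\text{for every vector }X.\tag{8}$$

Together with $\mathfrak s$-invariance, (8) shows that $E\oplus\mathfrak s$ and $E'\oplus\mathfrak s$ are integrable. Choose independent functions $z,z'$ with $\ker dz'=E\oplus\mathfrak s$ and $\ker dz=E'\oplus\mathfrak s$. From now on, let $e\in E$ and $e'\in E'$ be lifts of coordinate fields in $z$ and $z'$. They commute with $\mathfrak s$, and $[e,e']$ is tangent to the orbits of $\mathfrak s$.

By (8), $\nabla_ee'$ is orthogonal to $E$. It is orthogonal to $E'$ because it equals $\nabla_{e'}e+[e,e']$. For $\xi\in\mathfrak s$,
$$\langle\nabla_ee',\xi\rangle=-\langle e',\nabla_e\xi\rangle=-\langle e',\nabla_\xi e\rangle=0.$$
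So $\nabla_ee'=0$. Likewise $\nabla_{e'}e=0$, and hence $[e,e']=0$.

**Choice of $y$.** Let $\vartheta$ be the $\mathfrak s$-valued 1-form given by orthogonal projection onto the orbits. Since $\mathfrak s$ is abelian, $d\vartheta$ is a 2-form in $(z,z')$. It has no mixed terms, because $[e,e']=0$.

The fields $Y=\alpha^\sharp$ with $\alpha(\mathfrak s)=0$ span $E\oplus E'$. For these fields, (6) gives
$$d\vartheta(Y,e)=-\vartheta([Y,e])\in\mathfrak s_1,\qquad d\vartheta(Y,e')\in\mathfrak s_2.$$
Being closed, $d\vartheta$ is therefore the sum of a closed $\mathfrak s_1$-valued form in $z$ alone and a closed $\mathfrak s_2$-valued form in $z'$ alone. Choose primitives $A_1(z)$ and $A_2(z')$ with values in these subspaces, and define $y$ by
$$\vartheta=dy+A_1+A_2.$$
This gives assertion 1.

**The actuators split.** Let $a$ be a local primitive of $\alpha\in W$. Then $a=c\cdot y+b(z,z')$ with $c$ constant. By (7) and $\nabla_ee'=0$, we have $e(e'a)=0$. In our coordinates this reads $\partial_z\partial_{z'}b=0$. Thus
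$$a=c\cdot y+b_1(z)+b_2(z').\tag{9}$$

**The distribution $D$ is constant.** At rest, $E\times0$ is spanned by the $\partial_z$ up to elements of $\mathfrak s_1\times0\subseteq L$. The space $0\times E$ is spanned by the $\partial_{p_z}$.

An element $(\xi,\nu)\in L$ has momentum component $\nu\circ\vartheta=\nu\cdot dy+\nu\circ A_1$, because $\nu$ annihilates $\mathfrak s_2$. The second term lies in the span of the $dz$. Hence at rest, in canonical coordinates,
$$D=\operatorname{span}(\partial_z,\partial_{p_z})\oplus L.$$
By (9), the flow of each $X_\alpha$ preserves the right side. It also preserves $D$, and these flows are transitive on cotangent spaces. So the equality holds at all momenta, which gives assertion 3.

Finally, $X_u$ preserves this constant distribution. For a Hamiltonian field, this means that the coordinate Hessian satisfies
$$\partial^2H_u(D,D^\omega)=0.\tag{10}$$
Since $D^\omega$ contains $\partial_{z'}$ and $\partial_{p_{z'}}$, assertion 2 follows. ∎

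When $z$ is empty and $L=\mathfrak s\times0$, this is the usual quotient by symmetry. When $z'$ is empty and $L=\mathfrak s\times0$, the image consists of the Noether momenta alone.

### 6.3 When a Reduction Exists

**Theorem 12 (Converse Noether Theorem).** *For a mechanical system satisfying Assumption A, the following are equivalent:*

1. *Some nonconstant reward has $k(r)<2n$.*
2. *The system has a nonzero continuous symmetry or a decoupling.*

*If these conditions fail, then for every nonconstant reward and every $\delta$ outside a discrete set, every homomorphism of $\mathcal M_\delta$ is locally injective on a large set of states.*

*Proof.* Given a nonzero symmetry $\xi$, take $r=\arctan\mu_\xi$. By (2), $k(r)=1$.

Given a decoupling, take $r$ to be the arctangent of the kinetic energy along $E$. Locally $\mathcal O$ depends only on the state of that factor, so $k(r)\le2\operatorname{rank}E<2n$.

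Conversely, suppose that $\mathfrak s=0$ and $0<k(r)<2n$. Then $D=E\times E$ at rest, with $E$ nonzero and proper. By (8), $E$ is parallel. By (7), each $\nabla\alpha$ with $\alpha\in W$ preserves it. By (4), so does $M$, and hence so does $\nabla dV=M+\nabla\beta$. This is a decoupling on an open set.

Extend $E$ to a parallel subbundle on the universal cover. By analyticity, the block diagonal forms persist, and so does the inclusion $E\times E\subseteq\ker d\mathcal O$ along the zero section. Over $\Omega_r$ this inclusion is an equality, by dimension. So $E$ is invariant under deck transformations and gives a decoupling of $Q$.

The last statement follows from Theorem 5 with $k=2n$. ∎

### 6.4 Joint Friction

**Theorem 13 (Rigidity with Friction).** *Let a mechanical system satisfy Assumption A and have no nonzero continuous symmetry and no decoupling. Add the friction force $-\sum_ib_i\,\alpha_i(\dot q)\,\alpha_i$, with constants $b_i\ge0$. Then $k(r)=2n$ for every nonconstant reward, and the last statement of Theorem 12 still holds.*

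*Proof.* The first bracket in (1) becomes
$$Z_\alpha=\tilde\alpha-\sum_ib_i\langle\alpha_i,\alpha\rangle X_{\alpha_i},$$
and $[Z_\alpha,X_\beta]=X_{d\langle\alpha,\beta\rangle}$ as before. The flow of $Z_\alpha$ covers the flow of $\alpha^\sharp$. It is affine on fibers, with the same linear part as the cotangent lift. It changes each $\mu_\eta$, $\eta\in\mathfrak k$, by a $\mathfrak k$-invariant function of $q$.

Consider three objects at a state over $\Omega_r$:

- the base projection $F$ of $D$;
- the vertical part of $D$, viewed as the space of covectors dual to a subspace $E\subseteq T_qQ$;
- the set $\Lambda\subseteq\mathfrak k\times\mathfrak k^*$ of pairs $(\xi,\ \eta\mapsto d\mu_\eta(Z))$, where $Z\in D$ has base projection $\xi(q)$.

The flows of the $X_\beta$ show that all three are independent of the momentum. The flows of the $Z_\alpha$ show that $W$-flows preserve $F$ and $E^\perp$, and that $\Lambda$ is locally constant.

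Put $B=\sum_ib_i\,\alpha_i^\sharp\otimes\alpha_i$. With $A=P$, the operators in (4) become
$$(0,Pv),\qquad(Pv,\,-Pw-BPv),\qquad(w,\,-Mv-Bw).$$
The second is diagonalizable. Its eigenspaces are $0\times K^\perp$, $K\times K$ and a graph over $K^\perp$. So $\Lambda$ is again the $K\times K$ part of $D$ at rest. If $\mathfrak a$ is its first projection, then $F=(F\cap K^\perp)\oplus\mathfrak a(q)$.

The first operator gives $F\cap K^\perp\subseteq E$, and the third gives $E\subseteq F$.

In Step 2 of Proposition 10, the identity becomes
$$\kappa(G_q\nu)-\langle BG_q\nu,\eta\rangle=(\xi\eta V)(q).$$
The left side is still constant along orbits of $\xi$. Hence $(0,\Sigma_q\xi)\in\Lambda$ for all $\xi\in\mathfrak a$ and $q\in Q$.

As $\mathfrak s=0$, no nonzero $\xi\in\mathfrak a$ has $\xi\xi V\equiv0$. These covectors therefore separate the points of $\mathfrak a$, so $\dim(E\cap K)\ge\dim\mathfrak a$. It follows that $E=F$.

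For $w\in E$, apply the third operator twice to $(0,w)$. This gives $(w,-Bw)\in D$ and $Bw\in F=E$. So $D=E\times E$ at rest, and $ME\subseteq E$.

Both $E$ and $E^\perp$ are now preserved by $W$-flows, so (7) and (8) hold. If $0<k<2n$, the proof of Theorem 12 produces a decoupling, which is a contradiction. ∎

## 7 Examples

**A two-link arm under gravity.** Here $Q=\mathbb T^2$, and the inertia matrix is
$$\begin{pmatrix}a+2b\cos q_2&c+b\cos q_2\\c+b\cos q_2&c\end{pmatrix},\qquad b\neq0.$$
Suppose the shoulder $q_1$ is actuated, with or without the elbow. The function
$$|dq_1|^2=\frac{c}{ac-c^2-b^2\cos^2q_2}$$
is nonconstant. So Assumption A holds and $\mathfrak k=\mathbb R\,\partial_{q_1}$.

A decoupling would make the torus flat. Killing fields on a flat torus have constant length, and $\partial_{q_1}$ does not, so there is no decoupling. In a vertical plane $V$ depends on $q_1$, so $\mathfrak s=0$. Every nonconstant reward therefore has $k=4$, with or without joint friction.

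**The frictionless arm in a horizontal plane.** Now $V=0$ and $\mathfrak s=\mathbb R\,\partial_{q_1}$. In Theorem 11 the elbow is either $z$ or $z'$. The velocity $\partial_\mu H_u$ depends on the elbow variables, since otherwise $\partial_{q_1}$ would have constant length.

By (10), retaining the elbow forces $L\subseteq\mathfrak s\times0$, and discarding it forces $L\supseteq\mathfrak s\times0$. The nontrivial local minimal images are therefore exactly these:

| Minimal image | Dimension | Example reward |
|---|---|---|
| Full state | 4 | $\cos q_1$ |
| Quotient by rotation | 3 | $\cos q_2$ |
| Angular momentum | 1 | $\arctan\mu$ |

**Compactness cannot be dropped.** The linear inverted pendulum $\ddot q=q+u$ on $Q=\mathbb R$ has no nonzero symmetry in the sense of Definition 3 and no decoupling. Yet $q+\dot q$ evolves autonomously and gives a one-dimensional image.

**Closedness of the actuators cannot be dropped.** On the flat torus take $V=\cos q_1+\cos q_2$, $\alpha_1=dq_1+\sin q_1\,dq_2$ and $\alpha_2=dq_2$. There is no nonzero symmetry and no decoupling. However, $(q_1,p_1)$ evolves autonomously, because the first actuator couples the two coordinates in one direction only.

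## 8 Conclusion

We classified the local minimal images of analytic, geodesically accessible mechanical systems with compact configuration space. Every reduction in dimension comes from continuous symmetries, their Noether momenta, and subsystems that decouple once those momenta are given. Without such structure, any nonconstant analytic reward forces a homomorphism to retain the whole state locally.

Several cases remain open. Assumption A excludes the acrobot and free-floating bodies with only internal actuation. We have not treated contacts, noise, or state-dependent action maps in the absence of a control cost. The constants in Corollary 6 are not explicit, so useful approximate reductions may still exist at coarser accuracy.

## Appendix A. Mathematical Tools

**Analytic continuation.** On a simply connected analytic Riemannian manifold, a Killing field defined on a connected open set extends to a global Killing field (Nomizu, 1960). A parallel tensor field defined on such a set extends to a global parallel field, because the local and restricted holonomy groups agree (Kobayashi and Nomizu, 1963, Chapter II, Section 10).

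**Local de Rham theorem.** A Riemannian manifold with a parallel subbundle is locally the Riemannian product of an integral manifold of that subbundle and one of its orthogonal complement (Kobayashi and Nomizu, 1963, Chapter IV).

**Poincaré linearization.** An analytic vector field that vanishes at a point, with the identity as its linear part, is analytically conjugate to the Euler field near that point. The conjugacy can be taken tangent to the identity (Arnold, 1988, Chapter 5).

**Borsuk–Ulam theorem.** Every continuous map $S^{k-1}\to\mathbb R^{k-1}$ identifies a pair of antipodal points.
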